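# The Minimax Regret of Conservative Exploration under Episode-wise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the minimax regret of tabular episodic reinforcement learning when the expected return of every episode must exceed a threshold. The agent is given a baseline policy whose value lies $\kappa$ above the threshold and $\Delta_0$ below the optimum, and it knows neither number. We propose StopMix, which executes only Markov policies and, with high probability, never violates the constraint. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, its regret is
$$\tilde O\Big(\sqrt{H^3SAK}+\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}+\frac{H^2\Delta_0}{\kappa^2}\Big).$$
Compared with the bound of Li, Huang, Shen and Yang (2023), the coefficient of $1/\kappa^2$ is smaller by a factor $HSA$, and both terms quadratic in $S$ disappear. A lower bound shows that all three remaining terms are necessary. The last term is the price of not knowing the value of the baseline. We also reduce by a factor $H^2$ the amount of offline data that suffices to replace the baseline.

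## 1 Introduction

A reinforcement learning (RL) agent is often added to a system that already runs an acceptable policy. The operator hopes for a better policy but cannot tolerate a period of poor performance while it is being learned. *Conservative exploration* models this situation by requiring the agent's return to stay above a threshold that the existing *baseline policy* is known to meet.

When the requirement concerns the cumulative return, the agent can accumulate slack under the baseline and spend it later. For a baseline of known value, Yang et al. (2022) show that this costs an additive regret of order $H^3SA\Delta_0/(\kappa(\kappa+\Delta_0))$. Li et al. (2023) impose the requirement in each episode and do not assume that the baseline value is known. Their StepMix algorithm has regret
$$\tilde O\Big(\sqrt{H^3SAK}+H^3S^2A+H^3SA\Delta_0\Big(\frac1{\kappa^2}+\frac S\kappa\Big)\Big).\tag{1}$$
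Even without its $S^2$ terms, the additive cost in (1) matches that of Yang et al. only when $\Delta_0=O(\kappa)$. The constraint matters most when $\kappa\ll\Delta_0$, and there the two differ by the unbounded factor $\Delta_0/\kappa$.

**Table 1.** Regret bounds, without logarithmic factors. DOPE+ and MA-OPS handle general cost constraints and are specialized here to the conservative constraint.

| Algorithm | Regret | Constraint | Margin $\kappa$ |
|---|---|---|---|
| MVP (Zhang et al., 2024) | $\sqrt{H^3SAK}$ | none | N/A |
| Yang et al. (2022) | $\sqrt{H^3SAK}+\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}$ | cumulative | known |
| DOPE+ (Yu et al., 2025) | $\frac{\sqrt{H^5S^2AK}}{\kappa}+\frac{H^5S^3A}{\kappa^2}$ | episode-wise | known |
| MA-OPS (Zuo and Stradi, 2026) | $\frac{\sqrt{H^6S^2AK}}{\kappa+\Delta_0}+\frac{H^5S^3A}{\kappa(\kappa+\Delta_0)}$ | episode-wise | known |
| StepMix, EpsMix (Li et al., 2023) | Equation (1) | episode-wise | unknown |
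| **StopMix and lower bound** | $\sqrt{H^3SAK}+\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}$ | episode-wise | known |
| **StopMix and lower bound** | $\sqrt{H^3SAK}+\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}+\frac{H^2\Delta_0}{\kappa^2}$ | episode-wise | unknown |

This leaves the following question.

> *What is the price of being conservative in every episode, as a function of all the problem parameters?*

We answer it up to logarithmic factors. Our contributions are as follows.

- First, we design StopMix and prove the bound in the abstract for every $K$ (Theorem 4.1). The assumptions and the policy class are those of StepMix.
- Second, we develop two tools for the proof. One is a family of Bernstein confidence bounds, calibrated on a holdout sample, that are valid in every episode and carry no $S^2$ cost. The other is an optimal stopping construction that turns an exploratory policy into a safe and informative Markov policy.
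- Next, we prove a matching lower bound (Theorem 5.1). It identifies $H^2\Delta_0/\kappa^2$, which is free of $S$ and $A$, as the cost of an unknown baseline value.
- Finally, we show that $\tilde O(H^3SA/\kappa^2)$ offline trajectories can replace the baseline policy (Theorem 6.1). Li et al. (2023) use $\tilde O(H^5SA/\kappa^2)$.

## 2 Related Works

**Unconstrained Episodic Tabular MDPs.** The rate $\sqrt{H^3SAK}$ is achievable for large $K$ (Azar et al., 2017) and cannot be improved (Domingues et al., 2021). Zhang et al. (2024) attain it without lower-order terms, through a union bound over *profiles* of doubling visit counts. Their analysis bounds errors summed over episodes. Safety needs a bound in each episode, and the policy certificates of Dann et al. (2019), which provide one, have an $S^2$ term. Our exploration bonus is of order $1/n$, as in the quasi-optimism of Lee and Oh (2025). Like them, we absorb variances with a quadratic correction.

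**Conservative Exploration.** Cumulative constraints were studied by Wu et al. (2016) for bandits, including the case of an unknown baseline value, and by Garcelon et al. (2020) and Yang et al. (2022) for MDPs. The closest work is Li et al. (2023). From it we take the idea of indexing candidate policies by the step at which they may leave the baseline, and of mixing neighboring candidates.

**Constrained MDPs with Baseline Policies.** Liu et al. (2021), Bura et al. (2022) and Yu et al. (2025) obtain zero violation under general cost constraints. Zuo and Stradi (2026) first search safely for a policy with a large margin, and show that the cost is inversely proportional to the product of the initial and the best margins. In our setting their search takes $\tilde O(H^4S^2A/(\kappa(\kappa+\Delta_0)))$ episodes. It needs a known margin and randomizes between whole policies. StopMix also enlarges its margin as it learns.

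**Sample Splitting and Holdout Reuse.** A holdout sample remains valid under adaptive use if it reveals few bits (Blum and Hardt, 2015; Dwork et al., 2015). Li et al. (2024) let one half of a dataset fix the sample sizes used in the other half. Chen and Zhang (2026) replay policies to obtain evaluations that are conservative in conditional mean. Our estimator combines holdout reuse and sample splitting with the profile argument.

## 3 Problem Formulation

We consider an episodic MDP $(\mathcal S,\mathcal A,H,P,r,s_1)$ with $S$ states, $A$ actions and a fixed initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known, and the kernels $P_h(\cdot|s,a)$ are unknown. A Markov policy is a sequence of maps $\pi_h:\mathcal S\to\Delta(\mathcal A)$. Its value function is
$$V_h^\pi(s)=\mathbb E_\pi\Big[\sum_{i=h}^H r_i(s_i,a_i)\,\Big|\,s_h=s\Big].$$
We write $V_h^\star=\max_\pi V_h^\pi$, $V^\pi=V_1^\pi(s_1)$ and $V^\star=V_1^\star(s_1)$.

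**Conservative Constraint.** The agent receives a threshold $\gamma\ge0$ and a Markov policy $\pi^b$ with *margin* $\kappa:=V^{\pi^b}-\gamma>0$. The *gap* of the baseline is $\Delta_0:=V^\star-V^{\pi^b}$. Both numbers are unknown. Given $\delta\in(0,1)$, the executed policies $\pi^1,\dots,\pi^K$ must satisfy
$$\mathbb P\big[V^{\pi^k}\ge\gamma\text{ for all }k\in[K]\big]\ge1-\delta.\tag{2}$$

**Learning Objective.** Subject to (2), the agent minimizes $\mathrm{Reg}(K)=\sum_{k=1}^K(V^\star-V^{\pi^k})$.

## 4 The StopMix Algorithm

### 4.1 Challenges

First, a lower confidence bound that sums bonuses along a trajectory may need $H^3SA/\kappa^2$ episodes to reach accuracy $\kappa$. To do better, we must certify the *difference* between a policy and the baseline, so that their common uncertainty cancels.

Second, such cancellation is easy if one tosses a coin before the episode and then follows one of two policies. A Markov policy cannot remember the coin. A trajectory that has left the baseline may return to the baseline's states up to $H$ times, and paying for the uncertainty at each return would lose a factor $H$.

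Finally, the value functions being certified depend on the data. The usual remedy is a confidence set for each whole transition vector, and this produces the $S^2$ terms in (1).

### 4.2 Algorithm Design

In this subsection we divide all rewards, and hence $\gamma$, $\kappa$ and $\Delta_0$, by $H$. Values at step $h$ then lie in $[0,\ell_h]$, where $\ell_h=(H-h+1)/H$. Let
$$M=S(A+1)H,\qquad L=\lceil\log_2(64SAHK/\delta)\rceil .$$

StopMix maintains an *anchor* policy $b$, a certified margin $q$ and an accuracy $\epsilon$. Its subroutine Improve$(b,m,\epsilon)$ explores while losing at most $m$ relative to $b$. It either returns a policy that is better by $m$, or reports that $b$ is $3\epsilon$-optimal.

> **Algorithm 1: StopMix**
>
> 1. Play $\pi^b$, and let $\bar R_n$ be the average return of the first $n$ episodes. Stop once $q:=\bar R_n-\gamma-\sqrt{L/n}$ is at least $2\sqrt{L/n}$. Set $b=\pi^b$ and $\epsilon=1$.
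> 2. Until $K$ episodes have been played, set $m=\min\{q,\epsilon/8\}$ and call Improve$(b,m,\epsilon)$ with fresh data.
>    - If it returns a policy $\pi$, set $b\leftarrow\pi$ and $q\leftarrow q+m$.
>    - If it returns NearOpt, set $\epsilon\leftarrow\epsilon/2$.

We now describe Improve. We add an action $\circ$ that means "draw an action from $b_h(\cdot|s)$". Its reward and kernel are the corresponding averages. A Markov policy over $\mathcal A\cup\{\circ\}$ defines a Markov policy over $\mathcal A$ with the same value. There are now $M$ triples $z=(h,s,a)$.

A *round* executes one policy in two episodes. For each visited triple, the first episode appends the next state to a *training list*, and the second appends it to a *holdout list*.

**Anchor Evaluation.** Let $c_0\ge10$ be the absolute constant of Lemma B.1, and set
$$U=\frac{m\epsilon}{2^{16}L^3},\qquad N_0=\Big\lceil\frac{c_0ML^3}{U}\Big\rceil .$$
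The agent first plays $b$ for $N_0$ episodes, which are not added to the lists. If $(h,s)$ is visited $n$ times with average return-to-go $\hat v$, it sets $v_h^\pm(s)=\hat v\pm\sqrt{L/n}$, clipped to $[0,1]$. If $n=0$, it sets $v^-_h(s)=0$ and $v_h^+(s)=1$. It then plays $N_0$ rounds using only the action $\circ$. Every later round begins with one backward sweep, described next.

**Calibrated Model Estimation.** For $f:\mathcal S\to[-1,1]$ and a distribution $p$, let $pf$ and $\sigma_p$ be the mean and standard deviation of $f$ under $p$. Let $\mathrm{dist}_f(p,p')$ be the least $t\ge0$ such that
$$|\sigma_p-\sigma_{p'}|\le t\qquad\text{and}\qquad|pf-p'f|\le t(\sigma_p+\sigma_{p'}+t).$$

At step $h$, the sweep submits all its functions with index $h+1$, clipped to $[-1,1]$. For each triple $z$ of step $h$, the estimator outputs an uncertainty $u(z)$ and lower estimates $\underline Pf(z)$. Let $n$ be the length of the training list of $z$.

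- If $n<16L$, it outputs $u(z)=2$ and $\underline Pf(z)=\min f$.
- Otherwise, let $N$ be the power of two with $4N\le n<8N$. The *block* $(z,N)$ consists of entries $N+1,\dots,2N$ of the two lists. Their empirical distributions are $\hat p$ (training) and $\check p$ (holdout). The block has a radius $t$, initially $16L/\sqrt N$, which is kept from round to round. The estimator doubles $t$ until $\mathrm{dist}_f(\hat p,\check p)\le t$ for every submitted $f$, and outputs
$$u(z)=64t^2,\qquad\underline Pf(z)=\max\{\min f,\ \hat pf-4t(\sigma_{\hat p}+2t)\}.\tag{3}$$

The holdout data thus affect the algorithm only through the rare doublings.

**Exploratory Policy Identification.** All functions below are zero at step $H+1$. Set
$$J_h(s)=\min\Big\{\ell_h,\ \max_a\Big[r_h(s,a)+\frac{8u_h(s,a)}\epsilon+\underline P_hJ_{h+1}(s,a)\Big]\Big\},\tag{4}$$
and let $\bar\pi_h(s)$ be a maximizing action.

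**Candidate Policy Construction and Evaluation.** For each $\theta$ in the grid $\Gamma=\{0,m,2m,\dots,\lceil1/m\rceil m\}$, we solve a stopping problem along the anchor in which leaving the anchor pays $J_h-\theta$. We track an absolute certificate $F$ and a certificate $W$ relative to the anchor:
$$C_h(s)=\max\big\{r_h(s,\circ)+\underline P_hF_{h+1}(s,\circ),\ \ v_h^-(s)+\underline P_hW_{h+1}(s,\circ)\big\},$$
$$F_h(s)=\max\{J_h(s)-\theta,\ C_h(s)\}.\tag{5}$$
Call $(h,s)$ a *switching state* if $J_h(s)-\theta>C_h(s)$, and set
$$W_h(s)=\begin{cases}F_h(s)-v_h^+(s)&\text{at a switching state,}\\ \max\{F_h(s)-v_h^+(s),\ \underline P_hW_{h+1}(s,\circ)\}&\text{otherwise.}\end{cases}\tag{6}$$

For $h_0\in[H+1]$, the candidate $\pi=\pi^{\theta,h_0}$ plays $\bar\pi_h(s)$ at switching states with $h\ge h_0$, and plays $\circ$ elsewhere. In particular $\pi^{\theta,H+1}=b$. Let $W_h^\pi=W_h$ for $h\ge h_0$, and $W_h^\pi(s)=\underline P_hW^\pi_{h+1}(s,\circ)$ for $h<h_0$. The bonus that $\pi$ collects is measured by
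$$B_h^\pi(s)=\min\Big\{1,\ \frac{8u_h(s,a)}\epsilon-\underline P_h(-B_{h+1}^\pi)(s,a)\Big\},\qquad a=\pi_h(s).\tag{7}$$
The scores of the candidate are $\mathsf W(\pi)=W_1^\pi(s_1)$ and $\mathsf B(\pi)=B_1^\pi(s_1)$.

The candidates $\pi^{\theta,h_0}$ and $\pi^{\theta,h_0+1}$ differ only at step $h_0$. A *step mixture* is the Markov policy obtained by mixing their action distributions with weights $\rho$ and $1-\rho$. Its scores are the same convex combinations of their scores.

**Safe Exploration Policy Selection.** After the sweep, Improve follows the first rule that applies.

- **(R1)** If $J_1(s_1)\le v_1^+(s_1)+2\epsilon$, return NearOpt.
- **(R2)** If some candidate has $\mathsf W-\mathsf B\ge m$, return it.
- **(R3)** If $\mathsf B(b)\ge m/2$, play a round with $b$.
- **(R4)** Play a round with a step mixture that has $\mathsf W\ge-m/2$ and $\mathsf B=m/2$.

If no such mixture exists, or a required holdout entry is missing, the agent plays $b$ in all remaining episodes. We will show that with high probability neither happens. The running time is polynomial in $S$, $A$, $H$ and $K$.

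### 4.3 Theoretical Analysis

We return to the original reward scale.

**Theorem 4.1.** *For every $K\ge1$, with probability at least $1-\delta$, StopMix (i) executes only Markov policies of value at least $\gamma$, and (ii) has regret*
$$\tilde O\Big(\sqrt{H^3SAK}+\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}+\frac{H^2\Delta_0}{\kappa^2}\Big).$$
*If a number $q\in[\kappa/2,\kappa]$ is supplied in place of the estimate in line 1, the last term disappears.*

**Remark 4.2.** Up to logarithmic factors, this bound is never larger than (1). It has no $S^2$ term, and it divides the term $H^3SA\Delta_0/\kappa^2$ by a factor of order $\min\{1+\Delta_0/\kappa,\ HSA\}$. With a known margin it equals the rate of Yang et al. (2022), so the episode-wise constraint then costs no more than the cumulative one.

The proof is in Appendix B, and Theorem B.8 gives the logarithmic factors. We first show that the calibrated radii are valid and that their total size is linear in $M$. We then verify that $\mathsf W-\mathsf B$ is a lower bound on the improvement over the anchor. The main step shows that some $\theta$ gives a path of candidates that starts at $b$, keeps $\mathsf W\ge-m/2$, and ends with $\mathsf W\ge2m$. This makes (R4) feasible. Each round then removes uncertainty of order $m\epsilon$, so a call ends after $\tilde O(M/(m\epsilon))$ episodes.

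## 5 A Matching Lower Bound

**Theorem 5.1.** *Let $S\ge8$, $A\ge2$, $H\ge3\log_2S$, $\delta\le1/4$ and $\kappa,\Delta\in(0,H/128]$. Consider any algorithm, possibly using non-Markov policies, that satisfies (2) on every instance with positive margin. There is an instance with margin $\kappa$ and gap $\Delta_0\le\Delta$ on which, with probability at least $1/4$,*
$$\mathrm{Reg}(K)\ge c\min\Big\{\Delta K,\ \sqrt{H^3SAK}+\frac{H^3SA\Delta}{\kappa(\kappa+\Delta)}+\frac{H^2\Delta}{\kappa^2}\Big\},$$
*where $c>0$ is an absolute constant. If the algorithm is told $\kappa$, the same holds without the last term.*

Always playing the baseline gives regret at most $\Delta K$. Theorems 4.1 and 5.1 therefore determine the minimax regret up to logarithmic factors, for both known and unknown margins. They also show that non-Markov policies do not improve the rate. The first two terms correspond to the lower bound of Yang et al. (2022). Appendix C proves all three directly.

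## 6 Starting from an Offline Dataset

Suppose that no baseline is given. Instead, the agent has $n$ independent trajectories of an unknown Markov policy $\mu$. Let $\kappa=V^\mu-\gamma>0$ and $\Delta_0=V^\star-V^\mu$, and define $L$ with $K+n$ in place of $K$. Pessimistic value iteration with the estimator (3) produces both an anchor and a certified margin.

**Theorem 6.1.** *There is an absolute constant $c$ such that the following holds if $n\ge cH^3SAL^3/\kappa^2$. With probability at least $1-\delta$, StopMix initialized as in Appendix D executes only policies of value at least $\gamma$ and has regret*
$$\tilde O\Big(\sqrt{H^3SAK}+\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}\Big).$$

## 7 Conclusions

We determined the minimax regret of episode-wise conservative exploration in tabular MDPs, up to logarithmic factors, and attained it with Markov policies. Its three terms pay for learning the MDP, for exploring within a small margin, and for estimating that margin. Our constants and logarithmic powers are large, and we make no claim about practical performance. Reducing them is a natural next step.

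## Appendix A. Notations

Appendices B and D use the rescaled rewards of Section 4.2, except in the statement of Theorem B.8. We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. For a triple $z$, $Pf(z)$ and $\mathrm{Var}_zf$ are the mean and variance of $f$ under the true next-state distribution.

Within a call of Improve, $k$ indexes rounds. We write $d^k(z)$ for the probability that the policy of round $k$ visits $z$, and $\bar n^k(z)=\sum_{j<k}d^j(z)$.

For $x\in(0,1/4]$, define on $[-1,1]$
$$\phi_x(y)=y-xy^2,\qquad\psi=\phi_{1/4}.$$
The function $\phi_x$ is concave, satisfies $\phi_x(y)\le y$, and has slope in $[1-2x,3/2]$. Hence, for $y,y'\in[-1,1]$ and $w\ge0$,
$$y\ge y'+w\ \Rightarrow\ \phi_x(y)\ge\phi_x(y')+(1-2x)w,\qquad y\ge y'-w\ \Rightarrow\ \phi_x(y)\ge\phi_x(y')-\tfrac32w.\tag{8}$$

## Appendix B. Analysis of StopMix

The proof has four steps.

- **Step one** establishes the good events.
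- **Step two** verifies the certificates.
- **Step three** shows that a safe and informative step mixture exists.
- **Step four** bounds the length of a call and sums the regret.

Until Theorem B.8, we fix one call with $0<8m\le\epsilon\le1$ and condition on everything before it. We assume $N_0\le K$, since otherwise the call only plays $b$. In particular $1/m\le K$.

### B.1 Step One: Good Events

**Lemma B.1 (Calibrated estimator).** *Run the estimator for at most $K$ rounds, and suppose that:*

- *at most $2^L$ functions are submitted at each step of each round;*
- *these functions are determined by the round index and the outputs at later steps of the same round;*
- *the executed policy is determined by the outputs so far.*

*There is an absolute constant $c_0\ge10$ such that, with probability at least $1-4M2^{-L}$, no holdout entry is ever missing and the following hold.*

*(i) In every round, for every $z$ and every function $f$ submitted at its step,*
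$$0\le Pf(z)-\underline Pf(z)\le\sqrt{u(z)\mathrm{Var}_zf}+u(z).$$

*(ii) There are numbers $\chi(z)$ with $\sum_z\chi(z)\le c_0ML^3$ such that $u^k(z)\le\chi(z)/(2+\bar n^k(z))$ for all $k$ and $z$.*

*Proof.* **Counts.** Let $n$ and $n'$ be the training and holdout counts of $z$ at the start of round $k$. Given the past, the two episodes of a round are independent, and each visits $z$ with probability $d=d^k(z)$. Since $(1+d/2)(1-d/2)\le1$, the process $(3/2)^n2^{-n'}$ is a supermartingale. By Ville's inequality and Lemma E.1, outside an event of probability $2M2^{-L}$, for all $k$ and $z$,
$$n'\ge n\log_2(3/2)-L,\qquad\bar n^k(z)\le2n+2L.\tag{9}$$
If $n\ge16L$, the first inequality gives $n'\ge n/2\ge2N$. So no entry is missing.

We may generate the transitions by drawing in advance two independent infinite i.i.d. lists for each $z$. Define the *ideal process* to read holdout entries from these lists whether or not they have been collected. On the event (9) it coincides with the real process, so we analyze the ideal process from here on. The holdout episodes play no role in it.

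There are at most $ML$ blocks. A radius starts above $1/\sqrt K$ and is doubled only while it is below $2$, by Lemma E.2(i). So each block has at most $L$ doublings.

**Validity.** Fix a block with true next-state distribution $p$. Condition on all randomness except its $N$ holdout entries. These entries affect the process only through the rounds in which this block's radius is doubled. There are at most $(K+1)^L\le2^{L^2}$ possible schedules of doublings.

For each schedule, run the process with this block's radius forced to follow it. This produces at most $K2^L\le2^{2L}$ functions at the block's step, none of which depends on the block's holdout entries. The actual run is one of the forced runs. Apply Lemma E.2(ii) with $x=4L^2$ and take a union bound. Outside an event of probability $4ML\,2^{L^2+2L}e^{-4L^2}\le M2^{-L}$, every block and every function submitted to it satisfy
$$\mathrm{dist}_f(\check p,p)\le16L/\sqrt N.\tag{10}$$

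The triangle inequality then gives $\mathrm{dist}_f(\hat p,p)\le2t$. Therefore $|\sigma_{\hat p}-\sigma_p|\le2t$ and $|\hat pf-pf|\le4t(\sigma_{\hat p}+2t)$. By (3),
$$0\le pf-\underline Pf\le8t(\sigma_{\hat p}+2t)\le8t\sigma_p+32t^2\le\sqrt u\,\sigma_p+u.$$
When $n<16L$, claim (i) holds because $u=2$.

**Size of the radii.** For each block whose radius is ever doubled, choose a submitted function $f$ that forced the last doubling. Call it the *witness* of the block. The final radius satisfies $t/2<\mathrm{dist}_f(\hat p,\check p)$, so (10) gives
$$Nt^2\le8N\,\mathrm{dist}_f(\hat p,p)^2+2048L^2.\tag{11}$$
A block that is never doubled has $Nt^2=256L^2$.

The *record* of a run lists, for every block, the first round in which it is in use, the rounds of its doublings, and the index of its witness among the submitted functions. The number of possible records is at most
$$\big((K+1)^{L+1}2^L\big)^{ML}\le2^{ML^2(L+2)}.$$

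Fix a possible record. It specifies the block and the radius used at every triple in every round, so we can recompute any sweep from the record and the training lists. By backward induction, the witnesses obtained in this way at step $h$ depend only on the training lists of steps after $h$. Given those lists, the training blocks of step $h$ are independent of one another. Integrating over the lists of steps $1,2,\dots,H$ in this order and using Lemma E.2(ii), we get
$$\mathbb E\exp\Big(\frac1{128}\sum_{\text{doubled blocks}}N\,\mathrm{dist}_f(\hat p,p)^2\Big)\le5^{ML}.$$
Apply Markov's inequality and a union bound over records. Outside an event of probability $2^{-L}$, the sum is $O(ML^3)$ for every record, including the actual one. By (11), $\sum_{\text{blocks}}Nt^2=O(ML^3)$.

Define $\chi(z)=72L+1536\sum Nt^2$, where the sum runs over the blocks of $z$ with their final radii. By (9), $2+\bar n^k(z)$ is at most $36L$ when $n<16L$, and at most $3n<24N$ otherwise. This proves (ii). ∎

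Given $v^\pm$, Improve meets the hypotheses of Lemma B.1. The recursions (4)–(7) run backward, and they submit at most $1+(2H+3)|\Gamma|\le16HK\le2^L$ functions per step.

**Lemma B.2 (Good event).** *Let $\nu_h(s)=v_h^+(s)-v_h^-(s)$. With probability at least $1-6M2^{-L}$, the conclusions of Lemma B.1 hold, $v_h^-\le V_h^b\le v_h^+$ for all $h$, and in every sweep*
$$\mathbb E_b\sum_{h=1}^Hu_h(s_h,\circ)\le U,\qquad\mathbb E_b\,\nu_h(s_h)^2\le U/H\quad\text{for each }h.\tag{12}$$

*Proof.* Let $d$ be the probability that $b$ visits $(h,s)$. Given which of the first $N_0$ episodes visit $(h,s)$, their returns-to-go are i.i.d. in $[0,1]$ with mean $V_h^b(s)$. By Hoeffding's inequality and Lemma E.1, outside an event of probability $2M2^{-L}$, all intervals are valid and all counts satisfy $n+L\ge N_0d/2$. Then
$$\nu_h(s)^2\le\min\{1,4L/n\}\le\frac{5L}{n+L}\le\frac{10L}{N_0d}.$$
Thus $\mathbb E_b\nu_h(s_h)^2\le10SL/N_0\le U/H$.

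In every sweep, $\bar n^k(h,s,\circ)\ge N_0d$. Lemma B.1(ii) therefore gives $\mathbb E_b\sum_hu_h(s_h,\circ)\le c_0ML^3/N_0\le U$. ∎

We work on this event in Steps two and three.

### B.2 Step Two: Confidence Bounds

We first check that clipping has no effect. Since $\underline Pf\in[\min f,\max f]$, both $J_h$ and $B_h^\pi$ take values in $[0,1]$. We claim that
$$0\le F_h\le\ell_h,\qquad-1\le W_h\le\ell_h-V_h^b.$$
If this holds at step $h+1$, then at the action $\circ$,
$$\underline P_hW_{h+1}\le\ell_{h+1}-P_hV_{h+1}^b\le\ell_h-V_h^b.$$
Hence $0\le C_h\le\ell_h$, and (5) and (6) give the claim at step $h$. It follows that $W_h^\pi$ also takes values in $[-1,1]$.

The next inequality replaces the law of total variance in all later arguments.

**Lemma B.3.** *For every submitted $f$ and every $x\in(0,1/4]$,*
$$\phi_x(\underline Pf(z))\ge P[\phi_x(f)](z)-u(z)/x.$$

*Proof.* We have $\phi_x(Pf)=P[\phi_x(f)]+x\mathrm{Var}f$. By (8) and Lemma B.1(i),
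$$\phi_x(Pf)-\phi_x(\underline Pf)\le\tfrac32\sqrt{u\mathrm{Var}f}+\tfrac32u\le x\mathrm{Var}f+\frac{9u}{16x}+\frac{3u}{8x}\le x\mathrm{Var}f+\frac ux.\qquad∎$$

**Lemma B.4 (Certificates).** *In every sweep, for every candidate or step mixture $\pi$:*

*(i) $J_1(s_1)\ge V^\star-\epsilon/2$;*

*(ii) $V^\pi-V^b\ge\mathsf W(\pi)-\mathsf B(\pi)$;*

*(iii) $\mathsf B(\pi)\le\frac{16}\epsilon\,\mathbb E_\pi\sum_hu_h(s_h,a_h)$.*

*Proof.* (i) Let $x=\epsilon/4$. We show by backward induction that $\phi_x(J_h)\ge(1-2x)V_h^\star$. This is clear if $J_h(s)=\ell_h$. Otherwise, evaluate (4) at an optimal action. By (8) and Lemma B.3,
$$\phi_x(J_h)\ge(1-2x)\Big(r_h+\frac{8u_h}\epsilon\Big)+P_h[\phi_x(J_{h+1})]-\frac{4u_h}\epsilon\ge(1-2x)(r_h+P_hV_{h+1}^\star).$$
Finally, $J_1(s_1)\ge\phi_x(J_1(s_1))\ge V^\star-2x$.

For (ii) and (iii) it suffices to treat candidates. The law of a trajectory is linear in the action distribution used at any one step, so both sides of each inequality are linear along a step mixture.

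(ii) Let $\pi=\pi^{\theta,h_0}$ and $R_h=V_h^\pi+B_h^\pi$. We show by backward induction that $R_h-V_h^b\ge W_h^\pi$ for all $h$, and that $R_h\ge F_h$ for $h\ge h_0$.

Suppose that $h<h_0$, or that $(h,s)$ is not a switching state. Then $\pi$ plays $\circ$. By (7), $B_h^\pi\ge P_hB_{h+1}^\pi$, so $R_h\ge r_h+P_hR_{h+1}$. Subtracting the Bellman equation of $b$ gives
$$R_h-V_h^b\ge P_hW_{h+1}^\pi\ge\underline P_hW_{h+1}^\pi .$$
This settles the case $h<h_0$. For $h\ge h_0$ we also have $R_h\ge r_h+\underline P_hF_{h+1}$. Together these give $R_h\ge C_h=F_h$, and then $R_h-V_h^b\ge W_h$.

Now suppose that $h\ge h_0$ and $(h,s)$ is a switching state. If $B_h^\pi(s)=1$, then $R_h\ge1\ge F_h$. Otherwise, at the action $\bar\pi_h(s)$,
$$R_h\ge r_h+\frac{8u_h}\epsilon+P_hF_{h+1}\ge r_h+\frac{8u_h}\epsilon+P_hJ_{h+1}-\theta\ge J_h-\theta=F_h .$$
Here $F_{h+1}\ge J_{h+1}-\theta$ also holds at $h=H$, because $\theta\ge0$. In both cases $R_h-V_h^b\ge F_h-v_h^+=W_h$.

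(iii) By (7), (8) and Lemma B.3,
$$\psi(-B_h^\pi)\ge P_h[\psi(-B_{h+1}^\pi)]-4u_h-12u_h/\epsilon .$$
Unroll this along $\pi$, and use $-\mathsf B(\pi)\ge\psi(-\mathsf B(\pi))$ and $\epsilon\le1$. ∎

### B.3 Step Three: Safe and Informative Step Mixtures

Fix a sweep. In this step, expectations and stopping times refer to a new trajectory $s_1,\dots,s_{H+1}$ of the anchor, with all computed functions held fixed. We write $\mathbb E_\tau$ for the expectation given the states up to time $\tau$, and abbreviate
$$u_h=u_h(s_h,\circ),\qquad\nu_h=\nu_h(s_h),\qquad G_h=J_h(s_h)-V_h^b(s_h).$$

For $h\in[H]$ and real $\theta$, let
$$\Phi(h,\theta)=\max_\tau\mathbb E\big[(G_\tau-\theta)_+\mathbf 1\{\tau\le H\}\big],$$
where $\tau$ ranges over stopping times with values in $\{h,\dots,H+1\}$. The function $\Phi$ is nonincreasing and $1$-Lipschitz in $\theta$, and $\Phi\le1$ for $\theta\ge0$.

We measure time by accumulated uncertainty. For $h\le h'\le H$, set
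$$T(h,h')=\sum_{i=h}^{h'-1}\mathbb Eu_i+(h'-h+1)\frac UH,\qquad\lambda=\frac\epsilon{2LU}.$$
By (12), $U/H\le T(h,h')\le2U$. Call $(\theta,h_0)$ *$\omega$-regular* if
$$\Phi\big(h,\ \theta-\lambda T(h_0,h)\big)\le\omega\qquad\text{for all }h_0\le h\le H.$$
Regularity says that $G$ becomes less likely to approach $\theta$ as uncertainty accumulates after $h_0$. It lets us convert between the two certificates only twice per dyadic time scale.

**Lemma B.5.** *If $\theta\in\Gamma$, $h_0\le H$ and $(\theta,h_0)$ is $\omega$-regular, then*
$$\mathsf W(\pi^{\theta,h_0})\ge\tfrac34\Phi(h_0,\theta)-\frac\omega{40}-\frac m4 .$$

*Proof.* **Local inequalities.** Let
$$X_h=W_h(s_h),\qquad\underline X_h=\underline P_hW_{h+1}(s_h,\circ),\qquad Y_h=F_h(s_h)-V_h^b(s_h).$$
Note that $X_{H+1}=0$. For $h\le H$, equations (5) and (6) and Lemma B.3 give the following facts.

- **(a)** $X_h\ge Y_h-\nu_h$ and $Y_h\ge\max\{X_h,\underline X_h\}-\nu_h$.
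- **(b)** $Y_h\ge G_h-\theta$. At a switching state, $X_h\le Y_h=G_h-\theta$.
- **(c)** $\psi(\underline X_h)\ge\mathbb E_h\psi(X_{h+1})-4u_h$. At a state that is not switching, $X_h\ge\underline X_h$.

Moreover, $F_h\ge r_h+\underline P_hF_{h+1}$ at the action $\circ$ in every state. By (8) and Lemma B.3,
$$\phi_x(F_h)\ge(1-2x)r_h+P_h[\phi_x(F_{h+1})]-u_h/x.$$
Sum this between stopping times $\sigma\le\sigma'\le H$. Use $F-x\le\phi_x(F)\le F$ and $\sum_ir_i\le1$, and subtract the Bellman equation of $b$. This gives, for every $x\in(0,1/4]$,
$$Y_\sigma\ge\mathbb E_\sigma\Big[Y_{\sigma'}-\frac1x\sum_{\sigma\le i<\sigma'}u_i\Big]-3x.\tag{13}$$

**Dyadic intervals.** Partition $\{h_0,\dots,H\}$ into the nonempty intervals among
$$I_j=\{h:\ 2^jU/H\le T(h_0,h)<2^{j+1}U/H\},\qquad j\ge0.$$
There are at most $L$ of them. Write $I_j=\{h_j^-,\dots,h_j^+\}$, and set
$$g_j=\lambda2^jU/H,\qquad x_j=\frac{g_j}{600L},\qquad Z_j=\sum_{h_j^-\le i<h_j^+}u_i+\sum_{i\in I_j}\nu_i^2 .$$
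Then $g_j\le2\lambda U\le1$, so $x_j\le1/4$. By (12), $\mathbb EZ_j\le T(h_0,h_j^+)\le2g_j/\lambda$. Also $g_j\le\lambda T(h_0,h_j^-)$, so regularity applies at $h_j^-$. Hence, for every stopping time $\tau$,
$$\frac{\mathbb EZ_j}{x_j}\le\frac{1200L}\lambda,\qquad\mathbb E\big[(G_\tau-\theta+g_j)_+\mathbf 1\{\tau\in I_j\}\big]\le\omega.\tag{14}$$

**An approximate supermartingale inequality.** Define
$$D=\max_{\tau\ge h_0}\mathbb E[\psi(X_\tau)_-],\qquad\zeta=4U+\frac{1800L^2}\lambda,\qquad\xi=\frac{\omega+D}{100}+\zeta .$$
The choice of $U$ gives $\zeta\le3604m/2^{16}\le m/16$. We claim that for all stopping times $h_0\le\tau\le\tau'\le H+1$,
$$\mathbb E\psi(X_\tau)\ge\mathbb E\psi(X_{\tau'})-\xi.\tag{15}$$

First suppose that $h_j^-\le\tau\le\tau'\le h_j^++1$ for some $j$. Let $\sigma$ be the first $h\in[\tau,\tau')$ at which the state is switching, with $\sigma=\tau'$ if there is none. Let $\mathcal E=\{\sigma<\tau'\}$. By (c),
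$$\mathbb E\psi(X_\tau)\ge\mathbb E\psi(X_\sigma)-4\,\mathbb E\sum_{\tau\le i<\sigma}u_i .$$

On $\mathcal E$, let $\sigma'=\min\{\tau',h_j^+\}$. Put $X'=X_{\tau'}$ if $\tau'\le h_j^+$, and $X'=\underline X_{h_j^+}$ otherwise. Combine (a) at times $\sigma$ and $\sigma'$ with (13) for $x=x_j$. Since $\nu_\sigma+\nu_{\sigma'}\le x_j+\sum_{i\in I_j}\nu_i^2/x_j$, we obtain
$$X_\sigma\ge\mathbb E_\sigma X'-4x_j-\mathbb E_\sigma Z_j/x_j\qquad\text{on }\mathcal E.$$
By (8) and Jensen's inequality,
$$\psi(X_\sigma)\ge\mathbb E_\sigma\psi(X')-6x_j-\tfrac32\mathbb E_\sigma Z_j/x_j\qquad\text{on }\mathcal E.$$
When $\tau'=h_j^++1$, fact (c) replaces $\psi(X')$ by $\psi(X_{\tau'})$ at an expected cost of $4u_{h_j^+}$. Using (14), we conclude that
$$\mathbb E\psi(X_\tau)\ge\mathbb E\psi(X_{\tau'})-4\sum_{i\in I_j}\mathbb Eu_i-6x_j\mathbb P(\mathcal E)-\frac{1800L}\lambda.\tag{16}$$

To bound $\mathbb P(\mathcal E)$, note that $g_j\le(y+g_j)_++y_-$ for every real $y$. Take $y=G_\sigma-\theta$. On $\mathcal E$, fact (b) gives $y\ge X_\sigma\ge\psi(X_\sigma)$, so $y_-\le\psi(X_\sigma)_-$. By (14) and the definition of $D$,
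$$g_j\mathbb P(\mathcal E)\le\omega+D,\qquad\text{so}\qquad6x_j\mathbb P(\mathcal E)\le\frac{\omega+D}{100L}.$$

For general $\tau\le\tau'$, clip both times to $[h_j^-,h_j^++1]$ and sum (16) over $j$. The differences telescope, and (12) gives (15).

**Bounding $D$.** Let $\tau$ attain $D$. Apply (15) with $\tau'=H+1$ on $\{X_\tau<0\}$ and $\tau'=\tau$ elsewhere. Then $\psi(X_{\tau'})=\psi(X_\tau)_+$, so $D\le\xi$. By the definition of $\xi$,
$$\xi\le(\omega+100\zeta)/99.$$

**The gain.** Let $\tau^*$ attain $\Phi(h_0,\theta)$. We may assume that $G_{\tau^*}>\theta$ whenever $\tau^*\le H$. On that event, (a), (b) and (8) give
$$\psi(X_{\tau^*})\ge\tfrac34(G_{\tau^*}-\theta)-\tfrac32\nu_{\tau^*}.$$
By (14), $g_j\mathbb P(\tau^*\in I_j)\le\omega$. Using $\nu\le x_j/2+\nu^2/(2x_j)$, we get
$$\tfrac32\,\mathbb E\big[\nu_{\tau^*}\mathbf 1\{\tau^*\le H\}\big]\le\tfrac34\sum_j\Big(x_j\mathbb P(\tau^*\in I_j)+\frac{\mathbb EZ_j}{x_j}\Big)\le\frac\omega{800}+\frac\zeta2 .$$

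Applying Lemma B.3 at the steps before $h_0$ gives $\mathsf W(\pi^{\theta,h_0})\ge\mathbb E\psi(X_{h_0})-4U$. Now use (15) with $\tau=h_0$ and $\tau'=\tau^*$:
$$\mathsf W(\pi^{\theta,h_0})\ge\tfrac34\Phi(h_0,\theta)-\frac\omega{800}-\frac\zeta2-\xi-4U\ge\tfrac34\Phi(h_0,\theta)-\frac\omega{40}-4\zeta .$$
Since $\zeta\le m/16$, the lemma follows. ∎

A regular pair is found by a selection argument in the spirit of Riesz's rising sun lemma.

**Lemma B.6.** *If $G_1\ge2\epsilon$, there are $\theta\in\Gamma$ and $h_1\le H$ such that*
$$\mathsf W(\pi^{\theta,h_1})\ge2m,\qquad\mathsf W(\pi^{\theta,h_0})\ge-m/2\quad\text{for all }h_1\le h_0\le H+1 .$$

*Proof.* Start from $(\vartheta,h)=(G_1-8m,1)$. Then $\epsilon\le\vartheta\le1$ and $\Phi(h,\vartheta)\ge8m$. Apply the following moves for as long as one is available.

1. If some $h'\in(h,H]$ has $\Phi(h',\vartheta-\lambda T(h,h'))>8m$, move to $(\vartheta-\lambda T(h,h'),h')$.
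2. Otherwise, if $\Phi(h,\vartheta-\lambda U/H)>2\Phi(h,\vartheta)$, move to $(\vartheta-\lambda U/H,h)$.

Both moves preserve $\Phi(h,\vartheta)\ge8m$. There are fewer than $H$ moves of the first kind, and together they lower $\vartheta$ by at most $3\lambda U$. A move of the second kind at least doubles $\Phi$. Since $m\ge1/K$, and $\Phi\le1$ when $\vartheta\ge0$, at most $L$ such moves start from a nonnegative $\vartheta$ at any given $h$. Together these lower $\vartheta$ by at most $L\lambda U$.

Because $(L+3)\lambda U\le\epsilon$, induction on the moves shows that $\vartheta$ stays nonnegative. So the walk ends, at some point $(\vartheta,h_1)$. Let $\omega=\Phi(h_1,\vartheta)\ge8m$, and let $\theta$ be the least point of $\Gamma$ with $\theta\ge\vartheta$.

No move is available, so $(\theta,h_1)$ is $2\omega$-regular. Also $\Phi(h_1,\theta)\ge\omega-m$. By Lemma B.5,
$$\mathsf W(\pi^{\theta,h_1})\ge\tfrac34(\omega-m)-\frac\omega{20}-\frac m4=0.7\,\omega-m\ge2m.$$

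For $h_1<h_0\le h\le H$ we have $T(h_0,h)\le T(h_1,h)$. Since the first move is unavailable, $(\theta,h_0)$ is $8m$-regular. Lemma B.5 gives $\mathsf W(\pi^{\theta,h_0})\ge-m/5-m/4\ge-m/2$. Finally, $\mathsf W(\pi^{\theta,H+1})=0$. ∎

### B.4 Step Four: Putting the Pieces Together

**Proposition B.7.** *Let $0<8m\le\epsilon\le1$. There is an absolute constant $c_1$ such that, with probability at least $1-6M2^{-L}$, the call Improve$(b,m,\epsilon)$ has the following properties.*

*(i) Every executed policy has value at least $V^b-m$.*

*(ii) A returned policy has value at least $V^b+m$. If NearOpt is returned, then $V^\star\le V^b+3\epsilon$.*

*(iii) The call uses at most $c_1ML^6/(m\epsilon)$ episodes.*

*Proof.* If $N_0>K$, the call only plays $b$, for fewer than $N_0$ episodes, and all claims hold. Otherwise we work on the event of Lemma B.2.

We first check that (R4) is feasible whenever it is reached. Since (R1) fails, $G_1>2\epsilon$, and Lemma B.6 provides $\theta$ and $h_1$. Since (R2) fails, $\mathsf B(\pi^{\theta,h_1})>m$. Since (R3) fails, $\mathsf B(\pi^{\theta,H+1})<m/2$. So two consecutive candidates with indices in $[h_1,H+1]$ have a step mixture with $\mathsf B=m/2$. This mixture has $\mathsf W\ge-m/2$.

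Lemma B.4(ii) now gives (i) and the first part of (ii). If (R1) applies, Lemma B.4(i) and (12) give
$$V^\star\le v_1^+(s_1)+\tfrac52\epsilon\le V^b+\sqrt U+\tfrac52\epsilon\le V^b+3\epsilon.$$

A round played under (R3) or (R4) has $\mathsf B\ge m/2$. By Lemma B.4(iii), it satisfies $\sum_zd^k(z)u^k(z)\ge m\epsilon/32$. On the other hand, Lemma B.1(ii) gives
$$\sum_k\sum_zd^k(z)u^k(z)\le\sum_z\chi(z)\sum_k\frac{d^k(z)}{1+\bar n^{k+1}(z)}\le c_0ML^3\ln(1+K)\le c_0ML^4 .$$
The call therefore uses at most $3N_0+64c_0ML^4/(m\epsilon)$ episodes, which proves (iii). ∎

**Theorem B.8 (Complete version of Theorem 4.1).** *There is an absolute constant $c$ such that, with probability at least $1-\delta$, every policy executed by StopMix has value at least $\gamma$ and, in the original reward scale,*
$$\mathrm{Reg}(K)\le c\Big(L^3\sqrt{H^3SAK}+L^7\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}+L\frac{H^2\Delta_0}{\kappa^2}\Big).$$
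*The last term comes only from line 1 of Algorithm 1.*

*Proof.* We use rescaled rewards until the last line.

**Margin estimation.** By Hoeffding's inequality, $|\bar R_n-V^{\pi^b}|\le\sqrt{L/n}$ for all $n\le K$, outside an event of probability $2Ke^{-2L}\le\delta/2$. Then $\kappa-2\sqrt{L/n}\le q\le\kappa$. So line 1 ends within $\lceil16L/\kappa^2\rceil$ episodes, with $q\in[\kappa/2,\kappa]$. Its regret is $O(L\Delta_0/\kappa^2)$.

**Safety.** There are at most $K$ calls, and $6M2^{-L}\le\delta/(2K)$. So Proposition B.7 holds for all calls outside a further event of probability $\delta/2$. By induction, every call starts with
$$V^b\ge\gamma+q,\qquad q\ge\kappa/2,\qquad V^\star-V^b\le6\epsilon.$$
Since $m\le q$, every executed policy has value at least $\gamma$. Each episode of a call has regret at most $\min\{7\epsilon,\ \kappa+\Delta_0\}$.

**Calls with $m=q<\epsilon/8$.** Write $\Lambda=c_1ML^6$. The ratio $\epsilon/q$ never increases, and each completed call of this kind halves it. If initially $1/q>K$, the first call never ends. So there are at most $L$ such calls.

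Each has regret at most $7\epsilon\cdot\Lambda/(q\epsilon)\le14\Lambda/\kappa$. If $\Delta_0\ge\kappa$, their total regret is at most
$$\frac{14L\Lambda}\kappa\le\frac{28L\Lambda\Delta_0}{\kappa(\kappa+\Delta_0)}.$$

The values of $q/\epsilon$ in these calls grow geometrically and stay below $1/8$, so they sum to at most $1/4$. The total length of the calls is therefore at most $\sum\Lambda q^{-2}(q/\epsilon)\le\Lambda/\kappa^2$. If $\Delta_0<\kappa$, their total regret is at most
$$2\kappa\min\{K,\Lambda/\kappa^2\}\le2\sqrt{\Lambda K}.$$

**Calls with $m=\epsilon/8$.** For a fixed $\epsilon$, each returned policy raises $V^b$ by at least $\epsilon/8$, while $V^\star-V^b\le6\epsilon$. So there are at most $49$ such calls for this $\epsilon$, each of length at most $8\Lambda/\epsilon^2$. Their total regret is at most
$$\sum_{\epsilon\in\{1,1/2,1/4,\dots\}}7\epsilon\min\{K,\ 392\Lambda/\epsilon^2\}=O(\sqrt{\Lambda K}).$$

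Add the three contributions and use $M\le2SAH$. To undo the rescaling, replace $\kappa$ and $\Delta_0$ by $\kappa/H$ and $\Delta_0/H$, and multiply the regret by $H$. ∎

## Appendix C. Proof of the Lower Bound

**The instances.** We use the tree construction of Domingues et al. (2021). Let $H_0=\lfloor H/3\rfloor\ge H/4$ and $d=\lfloor\log_2(S-2)\rfloor-1$. The states are a waiting state $s_1$, a complete binary tree of depth $d$, and two absorbing states called good and bad. Any remaining states are unreachable.

The agent chooses a step in $[H_0]$ at which to move from $s_1$ to the root, and is forced to move at step $H_0$. It then descends deterministically to a leaf of its choice. An *arm* is a triple consisting of the departure step, the leaf and the action taken at the leaf. Arm $i$ leads to the good state with probability $p_i$, and to the bad state otherwise. The only reward is $1$ in the good state at each of the last $H_0$ steps. Since $d+1\le H_0$, the agent has been absorbed by the first of these steps.

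Number the arms $0,\dots,N$. Then $N\ge11$ and $N\ge SAH/64$. In episode $k$, any policy induces a distribution $w^k$ over arms and has value $H_0\sum_iw^k(i)p_i$. The baseline plays arm $0$, and $\gamma=H_0/2$.

We measure values in units of $H_0$, so that $\kappa,\Delta\le1/32$. For $p,p'\in[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$. By Pinsker's inequality, a divergence of at most $1/8$ changes any probability by at most $1/4$.

**The first two terms.** Fix $\eta\in(0,\Delta]$. In instance $0$, let $p_0=1/2+\kappa$ and $p_i=p_0-\eta$ for $i\ge1$. Instance $i\ge1$ differs only in that $p_i=p_0+\eta$. All these instances have margin $\kappa$ and gap at most $\Delta$. Set
$$\rho=\min\{1,\kappa/\eta\},\qquad n=\min\big\{K,\lfloor N/(176\rho\eta^2)\rfloor\big\}\ge1.$$

In instance $0$, a safe policy has $1-w^k(0)\le\rho$. Modify the algorithm so that it plays the baseline from the first episode in which it would break this inequality. For the modified algorithm, some arm $i\ge1$ satisfies $\mathbb E_0\sum_{k\le n}w^k(i)\le n\rho/N$. By the chain rule, the divergence between the laws of the first $n$ episodes under instances $0$ and $i$ is at most $22\eta^2n\rho/N\le1/8$.

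Let $\mathcal E$ be the event that no modification occurs in the first $n$ episodes and that $\sum_{k\le n}w^k(i)\le n/2$. By (2) and Markov's inequality, $\mathbb P_0(\mathcal E)\ge1-\delta-2/N\ge1/2$. Hence $\mathbb P_i(\mathcal E)\ge1/4$.

On $\mathcal E$, the original and modified algorithms agree for $n$ episodes, and the regret in instance $i$ is at least
$$\frac{n\eta}2=\Omega\Big(\min\Big\{\eta K,\ \frac N{\min\{\kappa,\eta\}}\Big\}\Big).$$
Taking $\eta=\Delta$ gives $\Omega(\min\{\Delta K,N/\kappa\})$. Taking $\eta=\min\{\Delta,\sqrt{N/K}\}$ gives $\Omega(\min\{\Delta K,\sqrt{NK}\})$. Every instance used here has margin $\kappa$, so both bounds hold when $\kappa$ is known.

**The third term.** Set
$$n=\min\big\{K,\lfloor1/(44\kappa^2)\rfloor\big\}\ge1,\qquad\kappa'=\min\{\kappa,1/(8n)\}.$$
In instance I, $p_0=1/2+\kappa'$ and every other arm has mean $0$. In instance II, $p_0=1/2+\kappa$ and every other arm has mean $p_0+\Delta$.

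Let $\mathcal E$ be the event that, in each of the first $n$ episodes, $w^k(0)\ge1/2$ and arm $0$ is drawn. A safe policy in instance I has $1-w^k(0)\le2\kappa'\le1/4$. Therefore $\mathbb P_{\rm I}(\mathcal E)\ge1-\delta-2n\kappa'\ge1/2$.

The event $\mathcal E$ is determined by the algorithm's internal randomness and the first $n$ outcomes of arm $0$. The divergence between the laws of these variables in the two instances is at most $\frac{16}3n\kappa^2\le1/8$. So $\mathbb P_{\rm II}(\mathcal E)\ge1/4$. On $\mathcal E$, the regret in instance II is at least
$$\frac{n\Delta}2=\Omega\big(\min\{\Delta K,\ \Delta/\kappa^2\}\big).$$

Take the largest of the three bounds, use $1/\kappa\ge\Delta/(\kappa(\kappa+\Delta))$, and restore the unit $H_0$. This proves Theorem 5.1. ∎

## Appendix D. Proof of the Offline Result

Group the trajectories into $\lfloor n/2\rfloor$ pairs, and give them to the estimator as rounds played by $\mu$. The action $\circ$ is not needed. Run one sweep,
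$$\underline V_h(s)=\max_a\big[r_h(s,a)+\underline P_h\underline V_{h+1}(s,a)\big],$$
and let $\hat\pi$ be the greedy policy. Start line 2 of Algorithm 1 with $b=\hat\pi$, $q=\underline V_1(s_1)-\gamma$ and $\epsilon=1$.

Lemma B.1 holds outside an event of probability $4M2^{-L}\le\delta/2$. Part (i) and backward induction give $\underline V_1(s_1)\le V^{\hat\pi}$. For large enough $c$, part (ii) gives
$$\mathbb E_\mu\sum_hu_h(s_h,a_h)\le\frac{c_0ML^3}{\lfloor n/2\rfloor}\le\frac{\kappa^2}{32}.$$

By (8) and Lemma B.3, at every action,
$$\phi_x(\underline V_h)\ge(1-2x)r_h+P_h[\phi_x(\underline V_{h+1})]-u_h/x.$$
Unrolling this along $\mu$ with $x=\kappa/8$ yields
$$\underline V_1(s_1)\ge V^\mu-2x-\frac{\kappa^2}{32x}=V^\mu-\frac\kappa2.$$

Thus $V^b\ge\gamma+q$, $q\ge\kappa/2$ and $V^\star-\gamma=\kappa+\Delta_0$. The analysis of line 2 in Theorem B.8 uses only these facts about the initialization, so Theorem 6.1 follows. ∎

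## Appendix E. Technical Lemmas

**Lemma E.1 (Dann et al., 2017, Lemma F.4).** *Let $X_1,X_2,\dots$ be Bernoulli variables adapted to a filtration $(\mathcal F_k)$, and let $p_k=\mathbb P(X_k=1\mid\mathcal F_{k-1})$. For $w>0$, with probability at least $1-e^{-w}$,*
$$\sum_{k\le n}X_k\ge\frac12\sum_{k\le n}p_k-w\qquad\text{for all }n.$$

**Lemma E.2.** *Fix $f:\mathcal S\to[-1,1]$.*

*(i) The function $\mathrm{dist}_f$ is symmetric, is at most $2$, and satisfies the triangle inequality.*

*(ii) If $\hat p$ is the empirical distribution of $N$ independent draws from $p$, then for every $x>0$,*
$$\mathbb P\big(\mathrm{dist}_f(\hat p,p)>8\sqrt{x/N}\big)\le4e^{-x},\qquad\text{and}\qquad\mathbb E\exp\big(N\,\mathrm{dist}_f(\hat p,p)^2/128\big)\le5.$$

*Proof.* (i) Symmetry and the bound are immediate. Let $t=\mathrm{dist}_f(p,p')$ and $t'=\mathrm{dist}_f(p',p'')$. Then $|\sigma_p-\sigma_{p''}|\le t+t'$. Since $\sigma_{p'}\le\sigma_{p''}+t'$ and $\sigma_{p'}\le\sigma_p+t$,
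$$|pf-p''f|\le t(\sigma_p+\sigma_{p'}+t)+t'(\sigma_{p'}+\sigma_{p''}+t')\le(t+t')(\sigma_p+\sigma_{p''}+t+t').$$

(ii) Let $y=x/N$. By (i) we may assume $y\le1$. Put $\sigma=\sigma_p\le1$, $g=(f-pf)^2$ and $\alpha=\sqrt{\hat pg}$. Under $p$, the function $g$ lies in $[0,4]$ and has mean $\sigma^2$ and variance at most $4\sigma^2$. By Bernstein's inequality, with probability at least $1-4e^{-x}$,
$$|\hat pf-pf|\le\sigma\sqrt{2y}+\tfrac43y,\qquad|\alpha^2-\sigma^2|\le3\sigma\sqrt y+3y.$$

The second inequality forces $|\alpha-\sigma|\le4\sqrt y$. Otherwise $\alpha+\sigma>4\sqrt y$, and then
$$|\alpha^2-\sigma^2|>4\sqrt y\,(\alpha+\sigma)>3\sigma\sqrt y+4y.$$
Since $\sigma_{\hat p}^2=\alpha^2-(\hat pf-pf)^2$, we also have $|\sigma_{\hat p}-\alpha|\le|\hat pf-pf|\le3\sqrt y$. So both conditions in the definition of $\mathrm{dist}_f$ hold with $t=8\sqrt y$.

Integrating this tail bound shows that the exponential moment is at most $1+\int_1^\infty4w^{-2}\,dw=5$. ∎
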